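\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{myas}{Assumption}
\newtheorem{myrem}{Remark}
\newtheorem{myalg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}

\title{A Short Correctness Proof for\\ Learning-based Symbolic Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symbolic model of a partly unknown control system can be learned while the system is running. Hashimoto, Saoud, Kishida, Ushio and Dimarogonas gave an algorithm for this task and showed that it terminates, yields an approximate alternating simulation relation, and explores safely. In this paper, we give a short, self-contained proof of their theorem, for the same models and error intervals. The setting is theirs: Lipschitz nominal dynamics, an unknown term of bounded norm in the reproducing kernel Hilbert space of a continuously differentiable kernel, bounded noise, a known initial safety controller, and a grid that is fine relative to the precision. The main step, a deterministic error bound for Gaussian process regression, is obtained by expanding a sum of two squares and taking a discriminant. We make explicit two conventions that the theorem needs, concerning the derivative of the kernel and the first change of controller. The same argument covers the lazy version of the algorithm.
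\end{abstract}

\section{Introduction}
Symbolic control replaces a continuous system by a discrete one, solves a game on the discrete system, and transfers the winning strategy back \cite{tabuada,zamani}. The transfer is valid when the discrete transitions account for everything the plant can do. If part of the dynamics has to be learned, one therefore needs an error bound that holds with certainty, for data generated in closed loop.

Hashimoto et al.\ \cite{hashimoto} obtain such a bound for Gaussian process (GP) regression, and use it in an algorithm that alternates between exploration, abstraction and safety synthesis. Their main result \cite[Theorem~1]{hashimoto} states that the algorithm terminates, that every model it builds is related to the plant by an approximate alternating simulation relation, and that the exploration is safe. Its proof rests on five lemmas and a proposition. Most of the work lies in the error bound \cite[Lemma~2 and Appendix~C]{hashimoto}. There, a second reproducing kernel Hilbert space (RKHS) is formed from the posterior covariance, a formula for its norm is quoted from \cite{srinivas}, and the norm of the regression error is evaluated through a series of matrix identities.

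In this paper, we prove the theorem from two short lemmas. The first obtains the error bound from the nonnegativity of a sum of two squares. The second says that a true successor, rounded to the grid, is a symbolic successor. The only fact about kernels that we use is the reproducing property, and no result on controller refinement is quoted. The proof also bounds the number of iterations, weakens the condition $\eps\ge\eta_x$ on the precision and the grid step to $\eps\ge\eta_x/2$, and applies to the lazy abstraction of \cite[Theorem~2]{hashimoto}. Remarks~\ref{rem:kappa} and~\ref{rem:handover} fix two points that \cite{hashimoto} leaves implicit, and the Appendix shows why this is necessary.

\medskip
\noindent\textit{(Related works):}
We know of no other proof of the theorem as a whole, but its error bound has been proved again several times, often in greater generality. Yang et al.\ \cite{yang} also use the norm of the posterior RKHS. Lahr et al.\ \cite[Lemma~1]{lahr25} treat distinct inputs by a representer argument and two changes of coordinates. The simplified treatment in \cite{lahr26} reduces the problem to a finite-dimensional convex program and computes its Lagrangian dual. Flynn and Reeb \cite{flynn} reach a bound of the same form by duality in the RKHS. These three works also characterize optimal bounds, which we do not attempt. For noise-free data there is a short proof by block inversion \cite[Proposition~2]{wang}, which requires invertible Gram matrices. Our proof uses no posterior RKHS, representer theorem, duality theory or block inversion, and it needs no separate case for repeated inputs or zero variance.

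The ideas behind it are classical. Lemma~\ref{lem:gp} can be viewed as the hypercircle inequality of Golomb and Weinberger \cite{golomb}, applied to the pair formed by the function and the noise. Treating the noise as a further Hilbert space component is familiar from \cite{kanagawa,lahr25}. Our free parameters play the role of the multipliers in \cite{scharnhorst,flynn,lahr26}, and the discriminant is the usual device for proving the Cauchy--Schwarz inequality. The continuity estimate and the rounding argument in Lemma~\ref{lem:step} are those of \cite{hashimoto}, where the latter is credited to \cite{zamani}. The use of growing invariant sets for termination is also from \cite{hashimoto}. Our contribution is the direct derivation of the error bound and the short, complete proof of the theorem built on it.

\medskip
\noindent\textit{Notation.}
We write $[a\pm b]=[a-b,a+b]$ and $\mathcal{B}_\eps(x)=\{z : \|z-x\|_\infty\le\eps\}$. For $\mathcal{Z}\subseteq\R^n$ and $\eta>0$, let $[\mathcal{Z}]_\eta=\mathcal{Z}\cap\eta\mathbb{Z}^n$. Sums of sets are Minkowski sums.

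\section{Preliminaries}
This section fixes the terminology for kernels and transition systems.

\subsection{Reproducing kernels}
Let $\kk$ be a positive semidefinite kernel on $\R^{n_x}$, and put $\kk_x=\kk(\cdot,x)$. Its RKHS $\mathcal{H}_\kk$ is a Hilbert space of functions that contains every $\kk_x$ and has the reproducing property
\begin{equation}\label{eq:rep}
\langle h,\kk_x\rangle_\kk=h(x),\qquad h\in\mathcal{H}_\kk,\ x\in\R^{n_x}.
\end{equation}
In particular, $\langle \kk_x,\kk_z\rangle_\kk=\kk(x,z)$.

\subsection{Transition systems and alternating simulation}
A transition system $(\X_a,x_{a0},\U_a,G_a)$ consists of a state set, an initial state, an input set and a map $G_a:\X_a\times\U_a\to2^{\X_a}$. An input $u$ is \emph{enabled} at $x$ if $G_a(x,u)\neq\varnothing$.

\begin{mydef}[$\eps$-ASR]
A relation $R\subseteq\X_a\times\X_b$ is an \emph{$\eps$-approximate alternating simulation relation} from $(\X_a,x_{a0},\U_a,G_a)$ to $(\X_b,x_{b0},\U_b,G_b)$ if:
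\begin{enumerate}
\item[(C.1)] $(x_{a0},x_{b0})\in R$;
\item[(C.2)] $\|x_a-x_b\|_\infty\le\eps$ whenever $(x_a,x_b)\in R$;
\item[(C.3)] whenever $(x_a,x_b)\in R$ and $u_a$ is enabled at $x_a$, there is a $u_b$ enabled at $x_b$ such that each point of $G_b(x_b,u_b)$ is related to some point of $G_a(x_a,u_a)$.
\end{enumerate}
\end{mydef}

\section{Problem formulation}
\subsection{System description}
As in \cite{hashimoto}, the plant is
\begin{equation}\label{eq:plant}
x_{t+1}=f(x_t,u_t)+d(x_t)+v_t,\qquad u_t\in\U,\quad \|v_t\|_\infty\le\sigma_v,
\end{equation}
where $f$ is known, $d$ is unknown, $\U\subset\R^{n_u}$ is compact and $\sigma_v>0$. It defines the transition system $S=(\R^{n_x},x_0,\U,G)$ with $G(x,u)=\mathcal{B}_{\sigma_v}(f(x,u)+d(x))$. The state has to remain in a compact \emph{safe set} $\X$, which contains $x_0$.

\begin{myas}\label{as:f}
For a known $L_f$, we have $\|f(x,u)-f(z,u)\|_\infty\le L_f\|x-z\|_\infty$ for all $x,z\in\R^{n_x}$ and $u\in\U$.
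\end{myas}

\begin{myas}\label{as:d}
Each component $d_i$ belongs to the RKHS of a known, continuously differentiable kernel $\kk_i$, and $\|d_i\|_{\kk_i}\le B_i$ for a known $B_i$.
\end{myas}

The symbolic models involve the constants
\begin{equation}\label{eq:L}
L_i=B_i\sqrt{2\kappa_i},\qquad \kappa_i=\sup_{x,z\in\R^{n_x}}\ \sum_{j=1}^{n_x}\Bigl|\frac{\partial \kk_i}{\partial x_j}(x,z)\Bigr|.
\end{equation}

\begin{myrem}[On $\kappa_i$]\label{rem:kappa}
In \cite{hashimoto}, $\kappa_i$ is written $\|\partial\kk_i/\partial x\|_\infty$. We read this as the induced $\infty$-norm of the Jacobian, with the supremum over the whole state space. If one takes the largest entry of the Jacobian instead, or restricts the supremum to $\X$, the simulation claim is false (see the Appendix). If $\kappa_i=\infty$, put $L_i=\infty$. The $i$-th constraint in \eqref{eq:model} below is then void, and there is nothing to prove about it.
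\end{myrem}

\subsection{The goal and an overview of the proof}
Our goal is to prove termination, simulation and safety for the algorithm of \cite{hashimoto}. In Section~\ref{sec:models}, we show that the learned intervals contain $d$, and deduce that the symbolic transitions contain the rounded true ones. In Section~\ref{sec:main}, the three claims follow from this inclusion and the fact that the intervals are nested by construction.

\section{Symbolic models from Gaussian processes}\label{sec:models}
In this section, we recall the constructions of \cite{hashimoto} and prove the two lemmas.

\subsection{Bounding $d$ by a sum of two squares}
After $T\ge1$ steps, the data for $d_i$ are the states $x_0,\dots,x_{T-1}$ and the vector $Y_{T,i}\in\R^T$ with entries
\[
x_{t+1,i}-f_i(x_t,u_t)=d_i(x_t)+v_{t,i},\qquad 0\le t<T.
\]
Let $A_{T,i}=[\kk_i(x_s,x_t)]_{s,t<T}+\sigma_v^2I$, which is positive definite, and let $\kk^*_{T,i}(x)=[\kk_i(x,x_t)]_{t<T}$. The GP mean, the GP variance and the scaling factor are given by
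\begin{align*}
\mu_{T,i}(x)&=\kk^*_{T,i}(x)^\tr A_{T,i}^{-1}Y_{T,i},\\
\sigma^2_{T,i}(x)&=\kk_i(x,x)-\kk^*_{T,i}(x)^\tr A_{T,i}^{-1}\kk^*_{T,i}(x),\\
\beta^2_{T,i}&=B_i^2+T-Y_{T,i}^\tr A_{T,i}^{-1}Y_{T,i}.
\end{align*}

\begin{mylem}\label{lem:gp}
Under Assumption~\ref{as:d}, for all $i$, $T\ge1$ and $x\in\R^{n_x}$, the numbers $\beta^2_{T,i}$ and $\sigma^2_{T,i}(x)$ are nonnegative, and
$|d_i(x)-\mu_{T,i}(x)|\le\beta_{T,i}\,\sigma_{T,i}(x)$.
\end{mylem}

\begin{proof}
Let $w=[v_{t,i}]_{t<T}$, so that $\|w\|_2^2\le T\sigma_v^2$. Drop the indices $T,i$ and write $\kk^*=\kk^*(x)$. For $\lambda\in\R$ and $c\in\R^T$, expanding with \eqref{eq:rep} gives
\begin{align*}
0&\le\Bigl\|d-\lambda\kk_x-\sum_{t<T}c_t\kk_{x_t}\Bigr\|_\kk^2+\Bigl\|\frac{w}{\sigma_v}-\sigma_vc\Bigr\|_2^2\\
&\le B^2+T-2\lambda d(x)+\lambda^2\kk(x,x)-2c^\tr(Y-\lambda\kk^*)+c^\tr Ac.
\end{align*}
Take $c=A^{-1}(Y-\lambda\kk^*)$. The last two terms then add up to $-(Y-\lambda\kk^*)^\tr A^{-1}(Y-\lambda\kk^*)$, so
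\[
0\le\beta^2-2\lambda\bigl(d(x)-\mu(x)\bigr)+\lambda^2\sigma^2(x)\qquad\text{for all }\lambda\in\R.
\]
Hence the two outer coefficients are nonnegative and the discriminant is nonpositive, which is the claim.
\end{proof}

The proof places no condition on how the data points were chosen. Applying the lemma to each initial segment of the data, we obtain
\begin{equation}\label{eq:I}
d_i(x)\in\I_{T,i}(x):=\bigcap_{t=1}^{T}\bigl[\mu_{t,i}(x)\pm\beta_{t,i}\,\sigma_{t,i}(x)\bigr].
\end{equation}

\subsection{Rounding true transitions to symbolic ones}
Fix grid steps $\eta_x,\eta_u>0$ and a precision $\eps\ge\eta_x/2$. This includes the range $\eps\ge\eta_x$ of \cite[Proposition~1]{hashimoto}. Let $\X_{\mathsf q}=[\R^{n_x}]_{\eta_x}$, $\U_{\mathsf q}=[\U]_{\eta_u}$ and
\[
R(\eps)=\{(q,x)\in\X_{\mathsf q}\times\R^{n_x} : \|q-x\|_\infty\le\eps\}.
\]
For each $x$, choose a nearest grid point $\pi(x)$. Then $\|\pi(x)-x\|_\infty\le\eta_x/2$, so $(\pi(x),x)\in R(\eps)$.

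\begin{mydef}
Let $m_i=L_f\eps+L_i\sqrt\eps+\sigma_v+\eta_x$. The \emph{symbolic model} after $T$ steps is $S_T=(\X_{\mathsf q},\pi(x_0),\U_{\mathsf q},G_T)$, where
\begin{equation}\label{eq:model}
G_T(q,u)=\bigl\{q^+\in\X_{\mathsf q} : q_i^+-f_i(q,u)\in\I_{T,i}(q)+[-m_i,m_i]\text{ for all }i\bigr\}.
\end{equation}
\end{mydef}

\begin{mylem}\label{lem:step}
Under Assumptions~\ref{as:f} and~\ref{as:d}, if $(q,x)\in R(\eps)$, $u\in\U_{\mathsf q}$ and $x^+\in G(x,u)$, then $\pi(x^+)\in G_T(q,u)$ for every $T\ge1$.
\end{mylem}

\begin{proof}
By \eqref{eq:rep}, the Cauchy--Schwarz inequality and the mean value theorem,
\[
|d_i(x)-d_i(q)|^2\le B_i^2\bigl(\kk_i(x,x)-\kk_i(q,x)+\kk_i(q,q)-\kk_i(x,q)\bigr)\le2B_i^2\kappa_i\eps=L_i^2\eps.
\]
Adding the errors due to $f$, the noise and the rounding, we get
$|\pi(x^+)_i-f_i(q,u)-d_i(q)|\le m_i$. By \eqref{eq:I}, $d_i(q)\in\I_{T,i}(q)$.
\end{proof}

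Taking $x=q$ shows that $G_T(q,u)$ is never empty. Since the intersections \eqref{eq:I} are nested,
\begin{equation}\label{eq:nest}
\varnothing\neq G_{T'}(q,u)\subseteq G_T(q,u)\qquad\text{for }T'\ge T.
\end{equation}

\subsection{The safety controller}\label{sec:game}
The safety game on $S_T$ starts from the finite set $\Q_0=\{q\in\X_{\mathsf q} : \mathcal{B}_\eps(q)\subseteq\X\}$ and repeatedly applies
\[
\mathrm{Pre}_T(\Q)=\{q\in\Q : \varnothing\ne G_T(q,u)\subseteq\Q\text{ for some }u\in\U_{\mathsf q}\}.
\]
The iterates decrease, so after finitely many steps they reach a set $\W_T=\mathrm{Pre}_T(\W_T)$. The game returns the region and the controller
\begin{align*}
\X_T&=\bigcup_{q\in\W_T}\mathcal{B}_\eps(q)\subseteq\X,\\
C_T(x)&=\{u\in\U_{\mathsf q} : \varnothing\ne G_T(q,u)\subseteq\W_T\text{ for some }q\in\W_T\cap\mathcal{B}_\eps(x)\}.
\end{align*}
Because $\W_T$ is a fixed point, $C_T(x)\ne\varnothing$ exactly when $x\in\X_T$.

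\section{Correctness of learning-based safe abstractions}\label{sec:main}
In this section, we state the overall algorithm and prove the main theorem. The first data are collected under the last assumption of \cite{hashimoto}.

\begin{myas}\label{as:init}
A controller $C_{\rm init}$ is known under which every trajectory of \eqref{eq:plant} from $x_0$ is defined and lies in $\X$ at all times.
\end{myas}

\begin{myalg}[{\cite[Algorithms~2 and~3]{hashimoto}}]\label{alg}
Fix an integer $T_{\rm exp}\ge1$ and let $T_N=NT_{\rm exp}$.
\begin{enumerate}
\item Apply $C_{\rm init}$ until time $T_1$. Set $N=1$ and compute $S_{T_1}$, $\X_{T_1}$ and $C_{T_1}$.
\item If $x_{T_1}\notin\X_{T_1}$, stop.
\item Apply inputs $u_t\in C_{T_N}(x_t)$ for $T_N\le t<T_{N+1}$. Increase $N$ by one and compute $S_{T_N}$, $\X_{T_N}$ and $C_{T_N}$.
\item If $\X_{T_N}=\X_{T_{N-1}}$, stop. Otherwise return to Step~3.
\end{enumerate}
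\end{myalg}

In \cite{hashimoto}, the input in Step~3 is chosen to maximize a predicted variance. We allow any choice.

\begin{myrem}[On Step 2]\label{rem:handover}
At this point, \cite{hashimoto} tests only whether $\X_{T_1}$ is empty. If $\X_{T_1}$ is nonempty but does not contain $x_{T_1}$, that version requests an input at a state where its controller is undefined, and so cannot continue. The Appendix shows that this can happen. Step~2 makes this stop explicit. Every run that can be carried out in \cite{hashimoto} is thus a run of Algorithm~\ref{alg}.
\end{myrem}

\begin{mythm}\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:init} hold, let $L_i$ be as in \eqref{eq:L}, and let $\eps\ge\eta_x/2$. Then every run of Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] It terminates, with $N\le|\Q_0|+1$.
\item[(ii)] $R(\eps)$ is an $\eps$-ASR from $S_{T_N}$ to $S$ for every $N$ reached.
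\item[(iii)] An input is available whenever one is requested, and $x_t\in\X$ throughout the run. This remains true at all later times if the last controller used is kept.
\end{enumerate}
\end{mythm}

\begin{proof}
(i) Let $T\le T'$. Each $q\in\W_T$ has an input $u$ with $\varnothing\ne G_T(q,u)\subseteq\W_T$, and by \eqref{eq:nest} the same holds for $G_{T'}(q,u)$. Hence $\W_T\subseteq\Q$ implies $\W_T\subseteq\mathrm{Pre}_{T'}(\Q)$, so the game on $S_{T'}$ never deletes a point of $\W_T$. Therefore
\begin{equation}\label{eq:grow}
\W_{T_1}\subseteq\W_{T_2}\subseteq\dots\subseteq\Q_0 .
\end{equation}
The algorithm goes beyond index $N$ only if $\W_{T_1}\ne\varnothing$ and the inclusions up to $\W_{T_N}$ are strict. This forces $N\le|\Q_0|$.

(ii) Conditions (C.1) and (C.2) hold by the definitions of $\pi$ and $R(\eps)$. For (C.3), apply the same input in both systems and match $x^+$ with $\pi(x^+)$, as Lemma~\ref{lem:step} permits.

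(iii) Assumption~\ref{as:init} covers the times at which $C_{\rm init}$ is used. Now let $x\in\X_T$, $u\in C_T(x)$ and $x^+\in G(x,u)$. There is a $q$ with $(q,x)\in R(\eps)$ and $\varnothing\ne G_T(q,u)\subseteq\W_T$. Lemma~\ref{lem:step} gives $\pi(x^+)\in\W_T$, so $x^+\in\X_T$. Thus $C_T$ keeps the state in $\X_T\subseteq\X$, where it always offers an input. The first pass through Step~3 starts in $\X_{T_1}$. By \eqref{eq:grow} and induction, each later pass starts in $\X_{T_{N-1}}\subseteq\X_{T_N}$.
\end{proof}

\subsection{Lazy abstraction}
To save computation, \cite[Algorithm~4]{hashimoto} keeps only the states in $[\X]_{\eta_x}$, and stops updating a state once its intervals are short enough. Let $N_q\in\{1,2,\dots,\infty\}$ be the iteration at which $q$ is frozen in this way; the rule that determines $N_q$ will not matter. With $M=\min\{N,N_q\}$, the lazy transition map is
\[
\widetilde G_{T_N}(q,u)=
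\begin{cases}
G_{T_M}(q,u)&\text{if }G_{T_M}(q,u)\subseteq[\X]_{\eta_x},\\
\varnothing&\text{otherwise.}
\end{cases}
\]
The lazy model is $\widetilde S_{T_N}=([\X]_{\eta_x},\pi(x_0),\U_{\mathsf q},\widetilde G_{T_N})$. For this to be a transition system, $\pi(x_0)$ must lie in $\X$. As in Section~\ref{sec:game}, the safety game uses enabled inputs only.

\begin{mythm}
Under the hypotheses of Theorem~\ref{thm:main} and $\pi(x_0)\in\X$, statements (i)--(iii) also hold when Algorithm~\ref{alg} uses the lazy models, with $R(\eps)$ restricted to $[\X]_{\eta_x}\times\R^{n_x}$.
\end{mythm}

\begin{proof}
Suppose that $\widetilde G_{T_N}(q,u)\neq\varnothing$. This set equals $G_{T_M}(q,u)$, so Lemma~\ref{lem:step} applies to it. Since $M$ is nondecreasing in $N$, \eqref{eq:nest} gives $\varnothing\ne\widetilde G_{T_{N'}}(q,u)\subseteq\widetilde G_{T_N}(q,u)$ for $N'\ge N$. The proof of Theorem~\ref{thm:main} uses only these two properties of the transitions, and only for enabled inputs.
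\end{proof}

\section{Conclusions and future works}
We have proved the main theorem of \cite{hashimoto}, with the conventions of Remarks~\ref{rem:kappa} and~\ref{rem:handover}, from one quadratic inequality and one rounding estimate. The regression enters only through \eqref{eq:I}, so the proof applies to any nested intervals that contain $d_i$, such as intersections of the optimal bounds in \cite{scharnhorst,lahr26}. The theorem does not say how close the final region is to the largest controlled invariant subset of $\X$. We leave this question for future work.

\appendix
\section{On the conventions in Remarks~\ref{rem:kappa} and~\ref{rem:handover}}
The following examples are not used in the proofs. All three satisfy Assumptions~\ref{as:f}--\ref{as:init}, with $x_0=0$, $\eps=\eta_x=\eta_u=1$, $\sigma_v=1/4$ and $L_f=0$. We use two facts. If $\kk_i(q,\cdot)=0$, then $\I_{T,i}(q)=\{0\}$. A function $\varphi\ne0$ has norm one in the RKHS of the kernel $\varphi(x)\varphi(z)$.

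\medskip
\noindent\textit{(The first learned controller may be undefined at the current state).}
Let $n_x=1$, $\X=[-5,5.9]$, $\U=\{0,5.5\}$, $f(x,u)=u$, $\kk=0$ and $d=0$. Then $\U_{\mathsf q}=\{0\}$ and $G_T(q,0)=\{-1,0,1\}$, so $\W_T=\{-4,\dots,4\}$ and $\X_T=[-5,5]$. The controller $C_{\rm init}\equiv\{5.5\}$ is safe, but it gives $x_{T_1}\in[5.25,5.75]$, which is outside $\X_{T_1}$.

\medskip
\noindent\textit{(The supremum cannot be restricted to $\X$).}
Modify this example by taking $\kk(x,z)=\varphi(x)\varphi(z)$, $d=\varphi$ and $B=1$, where $\varphi(x)=10\sin^2(\pi x)$ for $x\ge6$ and $\varphi(x)=0$ otherwise. The supremum in \eqref{eq:L} over $z\in\X$ is zero, which would give $G_T(6,0)=\{-1,0,1\}$. However, $(6,6.5)\in R(\eps)$, and $6.5$ has the successor $u+10\ge10$ under either input. Thus (C.3) would fail.

\medskip
\noindent\textit{(The largest entry of the Jacobian is not enough).}
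Let $n_x=4$, $\X=[-101,101]^4$, $\U=\{0\}$ and $f=0$. For each $i$, take $\kk_i(x,z)=\varphi(x)\varphi(z)$, $d_i=100\varphi$ and $B_i=100$, where $\varphi(x)=\sin^2\bigl(\tfrac{\pi}{8}\sum_jx_j\bigr)$. Each partial derivative of $\kk_i$ has supremum norm $\pi/8$. Using this value for $\kappa_i$ would give $L_i=50\sqrt\pi<88.7$, and hence $G_T(0,0)\subseteq[-90,90]^4$. However, $(1,1,1,1)$ is related to the grid point $0$ and has the successor $(100,100,100,100)$. Again (C.3) would fail.

\end{document}
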